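\documentclass[11pt]{article}
\usepackage[square,numbers,sort]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trim}{trim}
\DeclareMathOperator{\del}{del}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{A\hspace{-3pt}}

\begin{document}

\title{Robust Principal Component Analysis: A Spare Components Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
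Robust versions of Principal Component Analysis (PCA) pay for outliers with an excess reconstruction risk that does not vanish as the sample grows. In the available bounds this excess also scales with the leading eigenvalues. This paper shows that the whole price can be paid in dimension instead, and determines how much dimension it takes. Suppose that the marginals of a law on a Hilbert space have $q>2$ bounded standardized moments, and that an adversary replaces a small fraction $\epsilon$ of $N$ observations. We compute, in polynomial time, a subspace with $O(\epsilon^{1-2/q}d)$ spare components, rounded up, whose risk is at most $1+O(d/N)$ times that of the best $d$-dimensional subspace, for fixed $\epsilon$. The bound involves no eigengap, condition number or ambient dimension. The number of spare components, the rate, and the trade-off between them are all minimax optimal. With only two moments, we find a threshold for the number of components whose constant is sharp as the contamination level tends to zero. Finally, if only a fraction $\alpha$ of the data are inliers, a single subspace of dimension $O(d/\alpha)$ still attains the optimal rank-$d$ risk at rate $1/N$, however small $\alpha$ is.
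\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X\sim P$ take values in a real separable Hilbert space $\Hilbert$, and let $\Sigma=\E\,X\otimes X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. PCA looks for a low-dimensional subspace $V$ with a small reconstruction risk
\begin{equation}\label{risk}
R(V)=\E\|X-\Pi_VX\|^2=\tr\big((I-\Pi_V)\Sigma\big).
\end{equation}
The smallest value in dimension $d$ is $R_d^\ast=\sum_{j>d}\lambda_j$.

Paul, Chakraborty and Das \cite{pcd} studied this problem when a set $\cO$ of the $N$ observations is arbitrary. For the global minimizer of a Median of Means objective with $L>(2+\eta)|\cO|$ blocks (MoMPCA), they proved
\begin{equation}\label{mom}
R(\hat V)-R_d^\ast\lesssim\sqrt{\E\|X\|^4}\,\Big(\sqrt{L/N}+\sqrt{d/N}\Big).
\end{equation}
They regard the first term as the cost of robustness. They list fast rates, lower bounds and provably convergent optimization as open directions.

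The bound \eqref{mom} has two drawbacks. It does not tend to zero when $|\cO|$ is proportional to $N$. It also scales with the total variance, whereas PCA is most useful when $R_d^\ast$ is a tiny part of the total variance. The first drawback is unavoidable for estimators of dimension exactly $d$. In compression, denoising and background modeling, however, a few more components are cheap. We therefore ask: \emph{how many spare components does an efficient algorithm need, on corrupted and heavy-tailed data, to do as well as rank-$d$ PCA with $\Sigma$ known?}

The main contributions are the following.
\begin{itemize}
\item \textbf{Outliers need not appear in the risk.} A deterministic polynomial-time algorithm reweights the data once, after which ordinary PCA is accurate at all ranks simultaneously (Theorem \ref{th:main}). For example, let the marginals have bounded kurtosis, let $d<k\le 2d$, and suppose $k-d\ge Cd\sqrt{(|\cO|+d+t)/N}$. Then, with probability $1-4e^{-t}$, the first $k$ components satisfy
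\begin{equation}\label{headline}
R(\hat V_k)\le\Big(1+C\,\frac{d}{k-d}\cdot\frac dN\Big)R_d^\ast .
\end{equation}
A law of rank $d$ is thus reconstructed exactly. Corollary \ref{cor:mom} covers any number $q>2$ of moments.

\item \textbf{The trade-off is optimal.} For every $q>2$, no estimator, efficient or not, improves the number of tolerated outliers or the rate by more than a constant factor (Theorems \ref{th:rate} and \ref{th:thr}).

\item \textbf{Two moments suffice, with a sharp threshold.} Suppose that no $\epsilon$-fraction of the population carries more than a share $\rho<1$ of the second moment in any direction. Then every fixed ratio $k/d>1/(1-\rho)$ gives the rate $d/N$, for the risk averaged over one random choice made by the algorithm. Below $(1-O(\epsilon\log(1/\epsilon)))/(1-\rho)$, no estimator is even consistent.

\item \textbf{The outliers may be the majority.} With $n$ inliers among $N$ points, dimension $O(dN/n)$ suffices for a single subspace, and this order is necessary (Theorems \ref{th:maj} and \ref{th:thr}).
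\end{itemize}

Section \ref{sec:method} describes the algorithms. Section \ref{sec:theory} contains the statements and proofs, and Section \ref{sec:conc} concludes. The paper is theoretical and reports no experiments.

\textbf{Notations:} We write $(x\otimes y)z=\langle y,z\rangle x$, and $\preceq$ is the positive semidefinite order. For $A\succeq0$ of finite rank, $V_k(A)$ is the span of its first $\min\{k,\rank A\}$ eigenvectors, with ties broken once for each $A$. If $V$ is an invariant subspace on which $A$ is invertible, $A_V^{-1}$ denotes that inverse on $V$ and zero on $V^\perp$. For $w\in[0,1]^N$, the deleted mass is $\del(w)=\sum_i(1-w_i)$. We write $Pf=\int f\,dP$. The letter $G$ denotes a standard Gaussian variable or vector.

\subsection{Related Works}
Efficient robust PCA was initiated in \cite{xcm} and developed in \cite{kong,jlt,dkpp,jklppt}. These works control the captured variance. For even $q\ge4$ and contamination $\epsilon$, \cite{jklppt} obtains excess risk $O(\epsilon^{1-2/q})\sum_{j\le d}\lambda_j$, from a sample whose size grows with the ambient dimension. The dimension-free covariance estimators of \cite{az,or} have errors proportional to $\lambda_1$ and are not known to be efficiently computable. Bounds relative to $R_d^\ast$ are known for ordinary PCA on clean, light-tailed data \cite{rw,mw}.

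Extra dimensions have been used before. The closest result is by Steinhardt, Charikar and Valiant \cite{scv}, whose rank-resilience is a finite-sample form of our assumption A\ref{a2}. They find a rank-$15d$ approximation whose spectral error on the inliers is within a constant factor of the best rank-$d$ error. For arbitrary point sets, \cite{bk} obtains a factor $1+\gamma$ on the retained points, with a dimension bound that grows like $d/\gamma^{6}$. Worst-case subspace recovery is studied in \cite{hm,gssv}. These results do not make the loss in risk vanish while $k/d$ stays bounded. With a majority of outliers, \cite{bakshi,ry} return lists of subspaces under sum-of-squares certifiability assumptions.

Several of our tools are borrowed. Removing points of large Mahalanobis norm goes back at least to \cite{rvd,dv}, and filtering by regret minimization appears in \cite{hlz}. Algorithm \ref{alg2} is a spectrally truncated relative of Tyler's estimator \cite{tyler}. Lemma \ref{lem:key} is a hard-threshold analogue of the bound on the sum of ridge leverage scores in \cite{cmm}. Theorem \ref{th:conc} combines the PAC-Bayesian method of \cite{catoni,oliveira} with a minimax step as in \cite{dkp}. Spiked models are the standard source of lower bounds for PCA \cite{cmw}.

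\subsection{Motivation and a Proof of Concept Result}
Suppose that $\Sigma$ is known only up to a factor $K$, in the sense that we hold $A$ with $A\preceq\Sigma\preceq KA$. The first $d$ eigenvectors of $A$ may be orthogonal to those of $\Sigma$. Nevertheless, Lemma \ref{lem:key} below gives
\[
R\big(V_k(A)\big)\le R_d^\ast\qquad\text{whenever }k\ge Kd,
\]
whether or not $A$ and $\Sigma$ commute. Multiplicative uncertainty can therefore be exchanged for dimension with no loss in risk.

No efficient way is known to find such an $A$ from corrupted data under moment assumptions alone. The lemma needs much less. The bound $\Sigma\preceq KA$ must hold in all directions, but this is the easy side, because added points only increase a second moment. The bound $A\preceq\Sigma$ is needed only \emph{on average over $V_k(A)$}. This is a single scalar condition for each $k$, and it can be tested on the data.

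\section{PCA with Spare Components}
\label{sec:method}

\subsection{Problem Setup}
We observe $x_1,\dots,x_N\in\Hilbert$ and fix parameters $0<\epsilon\le\rho<1$ and $\eta\in(0,1]$, whose meaning is given in Section \ref{sec:setup}. Put
\begin{equation}\label{params}
\gamma=\frac{\eta\rho(1-\rho)}{10},\qquad \tau=1-\rho-\gamma,\qquad \theta=\tau\,\frac{1-\gamma}{1+\gamma},
\end{equation}
and
\[
A_w=\frac1N\sum_{i=1}^Nw_i\,x_i\otimes x_i,\qquad
\W=\Big\{w\in[0,1]^N:\del(w)\le\frac{\epsilon N}2\Big\},\qquad
\trim(s)=\min_{w\in\W}\langle w,s\rangle .
\]
For $s\ge 0$, $\trim(s)$ is the sum of the entries after the largest $\epsilon N/2$ are deleted. Given $A$ and $1\le k\le\rank A$, with $V=V_k(A)$, define the scores and the deficit
\begin{equation}\label{scores}
s_i^k=\frac{\langle A_V^{-1}x_i,x_i\rangle}{kN},\qquad \Delta_k=\lambda_k(A)\big(\theta-\trim(s^k)\big).
\end{equation}
A large deficit means that the first $k$ components of $A$ are carried by few points.

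\subsection{Optimization}
Algorithm \ref{alg1} takes projected gradient steps on the weights, each time at the rank with the largest deficit.

\begin{algorithm}[ht]
\caption{PCA with spare components}\label{alg1}
\begin{algorithmic}
\State \textbf{Input}: $x_1,\dots,x_N$ and $\epsilon,\rho,\eta$.
\State Set $w\leftarrow(1,\dots,1)$, $\mu\leftarrow\gamma\eta^2/16$ and $J\leftarrow\lceil 8\epsilon N/(\eta\gamma)^2\rceil$.
\For{$j=1,\dots,J$}
\State $\tilde w_i\leftarrow w_i\one\{w_i\ge\eta/4\}$ and $A^{(j)}\leftarrow A_{\tilde w}$. If $A^{(j)}=0$, stop with $\hat A=0$.
\State Compute \eqref{scores} for $A^{(j)}$. Let $k_j$ maximize $\Delta_k$. Set $s^{(j)}\leftarrow s^{k_j}$ and $\Delta^{(j)}\leftarrow\Delta_{k_j}$.
\State $g_i\leftarrow s^{(j)}_i\one\{\tilde w_i>0\}$, and $w\leftarrow$ the Euclidean projection of $w-\mu g$ onto $\W$.
\EndFor
\State Let $\hat A$ be the $A^{(j)}$ with the smallest $\Delta^{(j)}$.
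\State \textbf{Output}: the nested subspaces $\hat V_k=V_k(\hat A)$, $k\ge1$.
\end{algorithmic}
\end{algorithm}

In the \emph{fixed-rank variant}, $k$ is given and $k_j=k$ in every round. If some $A^{(j)}$ has rank below $k$, we stop and return its range. Otherwise we return $V_k(A^{(j)})$, where $j$ is drawn with probability proportional to $1/\lambda_k(A^{(j)})$. We denote this output by $\tilde V_k$.

When most points are outliers, trimming could delete all the inliers. Algorithm \ref{alg2} equalizes the influence of the points instead.

\begin{algorithm}[ht]
\caption{Spare components with any number of outliers}\label{alg2}
\begin{algorithmic}
\State \textbf{Input}: $x_1,\dots,x_N$, an integer $k_0\ge1$ and an accuracy $\delta>0$.
\State Set $\ell\leftarrow\lceil\log_2N\rceil+2$, $\mu\leftarrow k_0/(N\ell^2)$ and $t\leftarrow0\in\Real^N$. Throughout, let
\[A=\delta^{-1}\sum_ie^{t_i}x_i\otimes x_i,\qquad H=A^{\ell-1}(I+A^\ell)^{-1},\qquad h_i=\delta^{-1}e^{t_i}\langle Hx_i,x_i\rangle.\]
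\While{some $i$ has $h_i>2k_0/N$, or has $h_i<k_0/N$ and $t_i<0$}
\State For one such $i$, decrease $t_i$ by $\mu$ in the first case and increase it by $\mu$ in the second.
\EndWhile
\State Let $U_1$ be spanned by the eigenvectors of $A$ with eigenvalue above $1$, and $H_0\leftarrow(I-\Pi_{U_1})H$.
\State Let $U_0$ be spanned by $k_0$ independent $\mathcal N(0,H_0)$ vectors.
\State \textbf{Output}: $\hat V=U_1\oplus U_0$.
\end{algorithmic}
\end{algorithm}

\subsection{Centering}
We do not assume $\E X=0$, and no location estimate is needed. A $d$-dimensional affine space lies in a linear space of dimension $d+1$, so $R_{d+1}^\ast$ is at most the best affine rank-$d$ risk. If $X-\E X$ satisfies A\ref{a2} below with $(\epsilon,\rho)$, then the Minkowski and Cauchy--Schwarz inequalities show that $X$ satisfies it with $(\epsilon,\rho+\epsilon)$, provided $\rho+\epsilon<1$.

\subsection{Time Complexity}
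Both algorithms work in the span of the data and need only the Gram matrix, so they apply to kernel PCA. We assume exact arithmetic and charge $O(N^3)$ for a round, which is dominated by one eigendecomposition. Algorithm \ref{alg1} has $J\le N^2$ rounds whenever the quantity $n_0$ in \eqref{n0} is at least $1$. In the setting of \eqref{headline}, it has $J=O(N)$ rounds. These counts do not depend on the size of the outliers. We show below that Algorithm \ref{alg2} stops after $O\big(N^3\ell^2\log(1+\sum_i\|x_i\|^2/\delta)\big)$ rounds.

\section{Theoretical Properties}
\label{sec:theory}

\subsection{Notation and Setup}
\label{sec:setup}

\begin{ass}\label{a1}
There are i.i.d.\ $X_1,\dots,X_N\sim P$ with $x_i=X_i$ for $i\notin\cO$. The set $\cO$ and the points $\{x_i\}_{i\in\cO}$ may depend arbitrarily on $X_1,\dots,X_N$.
\end{ass}
\begin{ass}\label{a2}
$\E\|X\|^2<\infty$, and for all $v\in\Hilbert$ and all measurable $f:\Hilbert\to[0,1]$ with $Pf\le\epsilon$,
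\[\E\big[f(X)\langle X,v\rangle^2\big]\le\rho\,\E\langle X,v\rangle^2 .\]
\end{ass}
\begin{ass}\label{a3}
$(2+\eta)|\cO|\le\epsilon N$.
\end{ass}

In A\ref{a3}, the number $\epsilon N$ plays the role of the number of blocks $L$ in \cite{pcd}. Assumption A\ref{a2} requires no moment beyond the second. In finite dimension, every law with two moments satisfies it with $\rho\to0$ as $\epsilon\to0$. In infinite dimension it neither implies nor follows from $\E\|X\|^4<\infty$. Theorem \ref{th:thr}(a) shows that it cannot simply be dropped.

For $v$ with $\langle\Sigma v,v\rangle>0$, let $Y_v=\langle X,v\rangle^2/\langle\Sigma v,v\rangle$. Let $\nu\in(0,\epsilon]$ be any number such that
\begin{equation}\label{nu}
\E\big[Y_v^2\,\one\{Y_v\le\rho/\epsilon\}\big]\le\rho^2/\nu\qquad\text{for all such }v .
\end{equation}
Since $\E Y_v=1$, the choice $\nu=\rho\epsilon$ is always valid. Higher moments allow a larger $\nu$. Define
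\begin{equation}\label{n0}
\zeta=\frac{\eta(1-\rho)}{1110},\qquad n_0=\zeta^4\nu N,\qquad \beta=\frac{2R^\ast_{\lfloor n_0/2\rfloor}}{n_0},\qquad b=\gamma\beta .
\end{equation}
Thus $n_0$ is an effective sample size, proportional to $N$, and $\gamma=111\zeta\rho$. The algorithms use none of the quantities in \eqref{n0}, and we have not optimized the constants. Note that
\begin{equation}\label{bsmall}
b\le\frac{\rho R_d^\ast}{5n_0}\qquad\text{for all }d\le n_0/2 .
\end{equation}

\subsection{Bounds on the Reconstruction Risk}

\begin{lemma}\label{lem:key}
Let $A\succeq0$ have finite rank and let $\lambda\ge0$. Let $V$ be an invariant subspace contained in the range of $A$, with $A\succeq\lambda I$ on $V$ and $A\preceq\lambda I$ on $V^\perp$. If $\Sigma\preceq KA+b'I$ for some $K,b'\ge0$, then for every $d$,
\[R(V)+\lambda\tr(A_V^{-1}\Sigma)\le R_d^\ast+d\,(K\lambda+b').\]
\end{lemma}
\begin{proof}
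Let $M=I-\Pi_V+\lambda A_V^{-1}$. The left side is the trace of $D=\Sigma^{1/2}M\Sigma^{1/2}$. Since $0\preceq M\preceq I$, we have $D\preceq\Sigma$, and so $\lambda_j(D)\le\lambda_j$ for all $j$. Since $M^{1/2}AM^{1/2}\preceq\lambda I$, we also have $\|D\|=\|M^{1/2}\Sigma M^{1/2}\|\le K\lambda+b'$. Use the second bound for $j\le d$ and the first for $j>d$.
\end{proof}

\subsection{Uniform Concentration Bounds}
Let $S_w=\frac1N\sum_iw_iX_i\otimes X_i$ be the weighted second moment of the clean sample.

\begin{theorem}\label{th:conc}
Under A\ref{a2}, the following hold together with probability at least $1-4e^{-n_0}$.
\begin{itemize}
\item[(a)] $S_w\succeq\tau\Sigma-bI$ for every $w\in[0,1]^N$ with $\del(w)\le\epsilon N$.
\item[(b)] $S_{w^\circ}\preceq(1+\gamma)\Sigma+bI$ for some $w^\circ\in[0,1]^N$ with $\del(w^\circ)\le\eta\epsilon N/10$.
\end{itemize}
\end{theorem}
\begin{proof}
Almost surely, $X$ lies in the closed span of the eigenvectors of $\Sigma$ with positive eigenvalue. It suffices to prove (a) and (b), with the same $b$, after projecting onto the first $p$ of these eigenvectors. Indeed, the resulting events decrease in $p$. On their intersection, compactness of $[0,1]^N$ gives one $w^\circ$ that works for all $p$, and the inequalities extend by density. So assume that the dimension is finite and $\Sigma\succ0$.

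Put $u=\zeta^3\nu N\ge n_0$ and $T=\rho/\nu\ge\rho/\epsilon$, so that $Tu/N=\zeta^3\rho$. Let $Z=(\Sigma+\beta I)^{-1/2}X$ and $\Gamma=\E Z\otimes Z\preceq I$. Splitting the sum at $j=\lfloor n_0/2\rfloor$ gives
\[\tr\Gamma=\sum_j\frac{\lambda_j}{\lambda_j+\beta}\le n_0=\zeta u .\]
In this proof, $P$ and $P_N$ denote the law of $Z$ and its empirical version.

\emph{Step 1: tails of quadratic forms.} Let $Q$ be a nonnegative quadratic form with $\bar Q=PQ>0$. Then $Q/\bar Q$ is a convex combination of variables $Y_v$, so $P(fQ)\le\rho\bar Q$ for every $f$ as in A\ref{a2}. The event $\{Q>\rho\bar Q/\epsilon\}$ has probability at most $\epsilon$, since otherwise the multiple of its indicator with mean $\epsilon$ would violate this inequality. Hence
\begin{equation}\label{f1}
P(Q>\rho\bar Q/\epsilon)\le\epsilon,\qquad P\big(Q\one\{Q>\rho\bar Q/\epsilon\}\big)\le\rho\bar Q .
\end{equation}
For $t\ge0$, the function equal to $x^2$ on $[0,t]$ and to $2tx-t^2$ beyond $t$ is convex. It lies between $\min(x,t)^2$ and $\min(x^2,2tx)$. Jensen's inequality, followed by \eqref{nu} and \eqref{f1} for each $Y_v$, gives
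\begin{equation}\label{f2}
P\min(Q,t)^2\le\rho T\bar Q^2+2\rho t\bar Q .
\end{equation}

\emph{Step 2: smoothing.} Let $\mathcal M=\{M\succeq0:\tr M\le1\}$. For $M\in\mathcal M$, let $\pi_M=\mathcal N(0,M+I/u)$. Then
\[\mathrm{KL}(\pi_M\|\pi_0)=\tfrac12\big(u\tr M-\log\det(I+uM)\big)\le u/2 .\]
Let $f(g,z)\le1$ be measurable. Since $e^x\le1+x+x^2$ for $x\le1$, the integral $\int\exp\{N(P_Nf-Pf-Pf^2)\}\,\pi_0(dg)$ has expectation at most $1$. By Markov's inequality and the Donsker--Varadhan formula, with probability at least $1-e^{-u}$,
\begin{equation}\label{pb}
\int(P_N-P)f\,d\pi_M\le\int Pf^2\,d\pi_M+\frac{3u}{2N}\qquad\text{for all }M\in\mathcal M .
\end{equation}
We use \eqref{pb} for four functions, and work on the intersection of the four events.

Write $Q_M(z)=\langle Mz,z\rangle$, $B(z)=\|z\|^2/u$, $Q_g(z)=\langle g,z\rangle^2$ and $\sigma_g=PQ_g$. For fixed $z$ and $g\sim\pi_M$, the variable $Q_g(z)$ is distributed as $(Q_M(z)+B(z))G^2$. Moreover, $PB\le\zeta$ and
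\[\bar\sigma:=\int\sigma_g\,d\pi_M=PQ_M+PB\le\tfrac32,\qquad\int\sigma_g^2\,d\pi_M\le3\bar\sigma^2\le7 .\]
Let $B'=\min(B,2T)$. By \eqref{f1}, $0\le PB-PB'\le\zeta\rho$. By \eqref{f2}, $PB'^2\le3\rho T$. Applying \eqref{pb} to $f=\pm\zeta B'/(2T)$ gives $|(P_N-P)B'|\le3\zeta\rho$. Therefore
\begin{equation}\label{Bc}
|P_NB'-PB|\le4\zeta\rho .
\end{equation}

\emph{Step 3: proof of (a).} Let $t_g=\inf\{t\ge0:P(Q_g>t)\le\epsilon\}$. By \eqref{f1}, $t_g\le T\sigma_g$. Apply A\ref{a2} to $\one\{Q_g>t_g\}+c\one\{Q_g=t_g\}$, with $c\in[0,1]$ chosen so that the mean is $\epsilon$. This gives
\[P\min(Q_g,t_g)-\epsilon t_g\ge(1-\rho)\sigma_g .\]
By \eqref{f2}, $P\min(Q_g,t_g)^2\le3\rho T\sigma_g^2$. Thus \eqref{pb} with $f=-\zeta\min(Q_g,t_g)/T$ yields
\[\int(P-P_N)\min(Q_g,t_g)\,d\pi_M\le22\zeta\rho .\]
Pointwise in $z$, we have $\int\min(Q_g,t_g)\,d\pi_M\le\min(Q_M+B,2T)\le Q_M+B'$. Hence, if $\del(w)\le\epsilon N$,
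\[
\frac1N\sum_iw_iQ_M(Z_i)+P_NB'\ge\int\big[P_N\min(Q_g,t_g)-\epsilon t_g\big]d\pi_M\ge(1-\rho)\bar\sigma-22\zeta\rho .
\]
Together with \eqref{Bc}, this gives $\frac1N\sum_iw_iQ_M(Z_i)\ge(1-\rho)PQ_M-27\zeta\rho$ for all $M\in\mathcal M$. So $S_w\succeq(1-\rho)\Sigma-\gamma(\Sigma+\beta I)$, which is (a).

\emph{Step 4: proof of (b).} Let $t=3T/\zeta$ and $\psi(x)=\min(x,t)+10\zeta\min(x,t)^2/t$. We claim that
\begin{equation}\label{psi}
\E\,\psi(yG^2)\ge\min(y,3T)\qquad\text{for all }y\ge0 .
\end{equation}
By monotonicity, we may assume $y\le3T=\zeta t$. From $(x-t)_+\le4x^3/(27t^2)$ and $\E G^6=15$, we get $\E(yG^2-t)_+\le3\zeta y^2/t$. On the other hand, $\E\min(yG^2,t)^2\ge y^2\,\sP(|G|\ge1)\ge0.3y^2$. This proves \eqref{psi}.

By \eqref{f2}, $\int P\min(Q_g,t)^2d\pi_M\le7\rho T+3\rho t\le5\rho t$. Hence $\int P\psi(Q_g)\,d\pi_M\le\bar\sigma+50\zeta\rho$. Since $\psi(x)\le6\min(x,t)$, we may apply \eqref{pb} to $f=\zeta\psi(Q_g)/(6t)$, and obtain
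\[\int(P_N-P)\psi(Q_g)\,d\pi_M\le30\zeta\rho+\frac{9tu}{\zeta N}=57\zeta\rho .\]
By \eqref{psi}, $\min(Q_M,T)+B'\le\min(Q_M+B,3T)\le\int\psi(Q_g)\,d\pi_M$ pointwise. Using \eqref{Bc}, we conclude that
\[P_N\min(Q_M,T)\le PQ_M+111\zeta\rho=PQ_M+\gamma\qquad\text{for all }M\in\mathcal M .\]
Now $\min(x,T)=\min_{0\le w\le1}\{wx+(1-w)T\}$. By the minimax theorem, there is a single $w^\circ\in[0,1]^N$ with
\[\frac1N\sum_iw_i^\circ Q_M(Z_i)+\frac TN\del(w^\circ)\le PQ_M+\gamma\qquad\text{for all }M\in\mathcal M .\]
Taking $M=0$ gives $\del(w^\circ)\le\gamma N/T\le\eta\epsilon N/10$. Taking $M$ of rank one gives $S_{w^\circ}\preceq\Sigma+\gamma(\Sigma+\beta I)$.
\end{proof}

\subsection{Fast Rates with Spare Components}
We can now prove the main result.

\begin{theorem}\label{th:main}
Under A\ref{a1}--A\ref{a3}, with probability at least $1-4e^{-n_0}$, the following hold simultaneously for all $1\le d\le n_0/2$ and all $k$.
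\begin{itemize}
\item[(a)] If $k\ge\dfrac{1+\eta\rho}{(1-\rho)^2}\,d$, the output of Algorithm \ref{alg1} satisfies $R(\hat V_k)\le\Big(1+\dfrac{\rho k}{n_0}\Big)R_d^\ast$.
\item[(b)] If $k\ge\dfrac{1+\eta\rho}{1-\rho}\,d$, the output of the fixed-rank variant satisfies $\E_jR(\tilde V_k)\le\Big(1+\dfrac{\rho k}{n_0}\Big)R_d^\ast$. Here $\E_j$ averages only over the final draw of $j$.
\end{itemize}
\end{theorem}
\begin{proof}
We work on the event of Theorem \ref{th:conc}. By A\ref{a3}, $|\cO|\le(1-\eta/3)\epsilon N/2$. Set the entries of $w^\circ$ on $\cO$ to zero. Then $w^\circ\in\W$ and
\begin{equation}\label{s2}
A_{w^\circ}\preceq(1+\gamma)\Sigma+bI .
\end{equation}
For $w\in\W$, we have $\del(w)\le\del(\tilde w)\le\del(w)/(1-\eta/4)\le(1+\eta/3)\epsilon N/2$. If $\cO$ is deleted as well, the deleted mass is still at most $\epsilon N$. Hence
\begin{equation}\label{s1}
A_w\succeq A_{\tilde w}\succeq\tau\Sigma-bI\qquad\text{for all }w\in\W .
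\end{equation}

Let $x=\eta\rho/10\le1/10$, so that $\gamma\le x$ and $\tau=(1-\rho)(1-x)$. Since $(1-x)^{-5}\le1+10x$, the hypothesis of (a) implies $k\theta/(1+\gamma)\ge d/\tau$, and that of (b) implies $k\theta\ge d$. In both cases $d/\tau\le k$.

Let $A$ be any of the $A^{(j)}$, and $V=V_k(A)$. If $\rank A<k$, then Lemma \ref{lem:key} with $\lambda=0$ and \eqref{s1} give $R(V)\le R_d^\ast+db/\tau$. By \eqref{bsmall}, this settles every case in which the returned subspace has dimension below $k$. Otherwise put $\lambda=\lambda_k(A)>0$ and $y=\tr(A_V^{-1}\Sigma)/k$. Lemma \ref{lem:key} gives
\begin{equation}\label{ii}
R(V)-R_d^\ast\le\lambda\Big(\frac d\tau-ky\Big)+\frac{db}\tau .
\end{equation}
For any $w$ we have $\langle w,s^k\rangle=\tr(A_V^{-1}A_w)/k$, and $\tr(A_V^{-1})/k\le1/\lambda$. So \eqref{s1} and \eqref{s2} give
\begin{equation}\label{i}
\tau y-\frac b\lambda\le\trim(s^k)\le\langle w^\circ,s^k\rangle\le(1+\gamma)y+\frac b\lambda .
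\end{equation}

Next we bound the regret, for any choice of the ranks $k_j$. In each round, $\langle w,g\rangle=\langle\tilde w,s^{(j)}\rangle=1$, and therefore $\|g\|_2\le\|g\|_1\le4/\eta$. Projection onto $\W$ does not increase the distance to $w^\circ$, and $g\le s^{(j)}$ entrywise. So the next iterate $w^+$ satisfies
\[\|w^+-w^\circ\|_2^2\le\|w-w^\circ\|_2^2-2\mu\big(1-\langle w^\circ,s^{(j)}\rangle\big)+16\mu^2/\eta^2 .\]
Initially $\|w-w^\circ\|_2^2\le\epsilon N/2$. Summing over the rounds,
\begin{equation}\label{regret}
\frac1J\sum_{j=1}^J\langle w^\circ,s^{(j)}\rangle\ge1-\frac{\epsilon N}{4\mu J}-\frac{8\mu}{\eta^2}\ge1-\gamma .
\end{equation}

\emph{Proof of (a).} By \eqref{regret}, some round has $\langle w^\circ,s^{(j)}\rangle\ge1-\gamma$. For this round, \eqref{i} at rank $k_j$ gives $y\ge(1-\gamma-b/\lambda)/(1+\gamma)$, and then $\trim(s^{(j)})\ge\theta-2b/\lambda$. Thus $\Delta^{(j)}\le2b$. By the selection rule, \emph{all} deficits of $\hat A$ are at most $2b$. Applying \eqref{i} to $\hat A$, at any rank $k\le\rank\hat A$, we get
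\begin{equation}\label{cert}
y\ge\frac\theta{1+\gamma}-\frac{3b}\lambda .
\end{equation}
Substituting in \eqref{ii} gives $R(\hat V_k)-R_d^\ast\le4kb$, and \eqref{bsmall} finishes the proof.

\emph{Proof of (b).} By \eqref{ii} and the last inequality in \eqref{i}, every round satisfies
\[\frac{R(V_k(A^{(j)}))-R_d^\ast-2kb}{\lambda_k(A^{(j)})}\le\frac d\tau-\frac{k\,\langle w^\circ,s^{(j)}\rangle}{1+\gamma}.\]
By \eqref{regret}, the right side has average at most $(d-k\theta)/\tau\le0$. The average of the left side is a positive multiple of $\E_jR(\tilde V_k)-R_d^\ast-2kb$. Now use \eqref{bsmall}.
\end{proof}

\subsection{Inference under Moment Conditions}
For $q>2$ and $\kappa\ge1$, let $\mathcal P_{q,\kappa}$ be the class of laws with $\E\|X\|^2<\infty$ and
\[\E|\langle X,v\rangle|^q\le\kappa\,\langle\Sigma v,v\rangle^{q/2}\qquad\text{for all }v .\]
For $d<k\le2d$, write
\[\vartheta=\frac{k-d}d,\qquad a=\max\Big\{2,\frac q{q-2}\Big\}.\]

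\begin{corollary}\label{cor:mom}
There are $c,C>0$, depending only on $q$ and $\kappa$, with the following property. Suppose that $P\in\mathcal P_{q,\kappa}$, that A\ref{a1} holds with $|\cO|\le c\,\vartheta^{q/(q-2)}N$, and that $d\le c\,\vartheta^aN$. Then Algorithm \ref{alg1}, with parameters depending only on $q,\kappa,\vartheta$, satisfies
\[R(\hat V_k)\le\Big(1+\frac{C\,d}{\vartheta^{a-1}N}\Big)R_d^\ast\]
with probability at least $1-4\exp(-c\,\vartheta^aN)$.
\end{corollary}
\begin{proof}
Take $\eta=1$ and $\rho=\vartheta/6$, so that $(1+\rho)/(1-\rho)^2\le1+\vartheta$. Define $\epsilon$ by $\rho=\kappa^{2/q}\epsilon^{1-2/q}$. Then A\ref{a2} follows from H\"older's inequality. If $q\le4$, the left side of \eqref{nu} is at most $\kappa(\rho/\epsilon)^{2-q/2}=\rho^2/\epsilon$, so $\nu=\epsilon$ is valid. If $q\ge4$, it is at most $\kappa^{4/q}$, so $\nu=\rho^2\kappa^{-4/q}\le\epsilon$ is valid. In both cases $n_0$ is of order $\vartheta^aN$. Apply Theorem \ref{th:main}(a).
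\end{proof}

The case $q=4$ is \eqref{headline}. The same output is also informative without spare components.

\begin{corollary}\label{cor:proper}
Let $\eta=1$ and $\rho\le1/6$. On the event of Theorem \ref{th:main}, for all $1\le d\le n_0/2$ and an absolute constant $C$,
\[R(\hat V_d)-R_d^\ast\le C\rho\,d\,\Big(\lambda_{\lfloor d/2\rfloor+1}+\frac{R_d^\ast}{n_0}\Big).\]
\end{corollary}
\begin{proof}
If $\rank\hat A<d$, the excess is at most $db/\tau$, as before. Otherwise use the notation of \eqref{ii} with $A=\hat A$ and $k=d$, and put $\theta'=\theta/(1+\gamma)$. The operator $\Sigma^{1/2}\lambda A_V^{-1}\Sigma^{1/2}$ has rank at most $d$ and trace $d\lambda y$. As in Lemma \ref{lem:key}, it is dominated by $\Sigma$ and has norm at most $(\lambda+b)/\tau$. With \eqref{cert}, this gives
\[\theta'\lambda-3b\le\lambda y\le\frac{\lambda+b}{2\tau}+\lambda_{\lfloor d/2\rfloor+1}.\]
Since $\theta'-1/(2\tau)\ge1/7$, we get $\lambda\le7\lambda_{\lfloor d/2\rfloor+1}+28b$. By \eqref{ii} and \eqref{cert}, the excess is at most $d\lambda(1/\tau-\theta')+5db$. Finally, $1/\tau-\theta'\le3\rho$, and \eqref{bsmall} applies.
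\end{proof}

\textbf{Remark: Comparison with MoMPCA.} Under bounded kurtosis, with $L=\epsilon N$, Corollary \ref{cor:proper} bounds the excess risk by a multiple of $\sqrt{L/N}\,(d\lambda_{\lfloor d/2\rfloor+1}+dR_d^\ast/L)$. The first $\lfloor d/2\rfloor$ eigenvalues, which enter both \eqref{mom} and the bound of \cite{jklppt}, have disappeared.

\subsection{An Arbitrary Number of Outliers}
We now use the contamination model of \cite{pcd}, without any restriction on $|\cO|$. The points indexed by an unknown fixed set $\I$ of size $n$ are i.i.d.\ from $P$. The other $N-n$ points are arbitrary and may depend on them.

\begin{theorem}\label{th:maj}
Assume A\ref{a2}, and define $n_0$ by \eqref{n0} with $\eta=1$ and with $n$ in place of $N$. Let $1\le d\le n_0/2$ and
\[k_0\ge\frac{50}{\epsilon(1-\rho)}\cdot\frac{N}{n}\,d .\]
Then Algorithm \ref{alg2} returns a subspace of dimension at most $5k_0$ such that, with probability at least $1-4e^{-n_0}-2e^{-k_0/16}$,
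\[R(\hat V)\le\Big(1+\frac{k_0}{n_0}\Big)R_d^\ast+\delta .\]
\end{theorem}
Here $\epsilon$ and $\rho$ describe $P$ alone. Under kurtosis $\kappa$, one may take $\rho=1/2$ and $\epsilon=1/(4\kappa)$.
\begin{proof}
\emph{Termination.} Work in the span of the data. On $\{t\le0\}$, let
\[\Phi(t)=\frac1\ell\log\det(I+A^\ell)-\frac{3k_0}{2N}\sum_it_i\ \ge0,\qquad\text{so that}\qquad\partial_i\Phi=h_i-\frac{3k_0}{2N}.\]
Factor $1+s^\ell=\prod_r(s-r)$ over the roots of $r^\ell=-1$. By the matrix determinant lemma, the first term of $\Phi$, as a function of $t_i$, is a constant plus $\ell^{-1}\sum_r\log|1+e^{t_i}c_r|$. Here $c_r$ is a nonnegative combination of numbers $(s-r)^{-1}$ with $s\ge0$. For fixed $r$, these numbers lie in a convex sector that has the positive real axis as one side and angle at most $\pi-\pi/\ell$. For $z$ in this sector,
\[|1+z|^2\ge4|z|\sin^2\big(\pi/(2\ell)\big)\ge4|z|/\ell^2 .\]
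The second derivative of $\log|1+e^{t_i}c_r|$ is the real part of $z/(1+z)^2$ at $z=e^{t_i}c_r$. Hence $|\partial_i^2\Phi|\le\ell^2/4$. Each round keeps $t\le0$ and lowers $\Phi$ by at least
\[\frac{\mu k_0}{2N}-\frac{\ell^2\mu^2}8=\frac{3k_0^2}{8N^2\ell^2}.\]
Since $\Phi(0)\le N\log(1+\sum_i\|x_i\|^2/\delta)$, the number of rounds is as stated in Section \ref{sec:method}.

\emph{Dimension.} At termination, $\tr(AH)=\sum_ih_i\le2k_0$. Every eigenvalue of $A$ above $1$ contributes more than $1/2$ to this trace, so $\dim U_1\le4k_0$. The eigenvalues of $A$ above $1/2$ contribute at most $4k_0$ to $\tr H$, and the others at most $N2^{1-\ell}\le1$. Thus $\tr H\le5k_0$. Also $0\preceq H_0\preceq I$ and $H\preceq A_{U_1}^{-1}+H_0$.

\emph{The random part.} Condition on the data, and let the columns of $F$ be the Gaussian vectors that span $U_0$. Gordon's bound and Gaussian concentration \cite[Section 10]{hmt} give, with probability at least $1-e^{-k_0/2}$,
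\[\|F\|\le\sqrt{\tr H_0}+2\sqrt{k_0},\qquad\text{and hence}\qquad FF^\top\preceq18k_0\Pi_{U_0}.\]
The variable $\tr(F^\top\Sigma F)$ is a nonnegative combination of independent $\chi^2_{k_0}$ variables, with mean $k_0\tr(H_0\Sigma)$. By \cite[Lemma 1]{lm}, it is at least half its mean with probability at least $1-e^{-k_0/16}$. On these two events,
\begin{equation}\label{gain}
\tr(\Pi_{U_0}\Sigma)\ge\tr(H_0\Sigma)/36 .
\end{equation}

\emph{The risk.} Apply Theorem \ref{th:conc} to the $n$ inliers. Let $\omega$ be the $(\lfloor\epsilon n\rfloor+1)$-th smallest of the weights $\{e^{t_i}\}_{i\in\I}$, and let $\Lambda=\delta/(\omega n)$. At most $\epsilon n$ inliers have weight below $\omega$, so part (a) gives $\tau\Sigma\preceq\Lambda A+bI$. Apply Lemma \ref{lem:key} with $V=U_1$ and $\lambda=1$. Since $R(\hat V)=R(U_1)-\tr(\Pi_{U_0}\Sigma)$, \eqref{gain} yields
\begin{equation}\label{majrisk}
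R(\hat V)\le R_d^\ast+\frac{d(\Lambda+b)}\tau-\frac{\tr(H\Sigma)}{36}.
\end{equation}
Note that $\tau\ge0.9(1-\rho)$, so $d/\tau\le\epsilon nk_0/(45N)$.

If $\omega=1$, then $d\Lambda/\tau\le\delta$, because $d\le n_0\le\tau n$. In this case $R(\hat V)\le R_d^\ast+\delta+k_0b$.

If $\omega<1$, then more than $\epsilon n$ inliers have weight at most $\omega<1$. Each of them has $h_i\ge k_0/N$, and hence $\langle Hx_i,x_i\rangle\ge\Lambda nk_0/N$. Their total $w^\circ$-weight is at least $0.9\epsilon n$. Part (b) therefore gives
\[(1+\gamma)\tr(H\Sigma)+5k_0b\ge0.9\,\Lambda\,\epsilon nk_0/N\ge40\,d\Lambda/\tau .\]
Since $\gamma\le1/40$, the last term of \eqref{majrisk} cancels $d\Lambda/\tau$, and $R(\hat V)\le R_d^\ast+k_0b$. In both cases, \eqref{bsmall} completes the proof.
\end{proof}

\subsection{Lower Bounds}
In this section $\Hilbert$ is infinite-dimensional. An estimator is any map, possibly randomized, from the data to subspaces of dimension at most $k$. Enlarging a subspace cannot increase its risk, so we may assume that the dimension is exactly $k$. Our examples are supported on a copy of $\Real^p$ and have $\Sigma=\sigma I_p+t\,\Pi_U$, where $U$ is a uniformly random $d$-dimensional subspace of $\Real^p$. For such $\Sigma$,
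\begin{equation}\label{spike}
R_d^\ast=\sigma(p-d),\qquad R(V)-R_d^\ast\ge t\big(d-\tr(\Pi_V\Pi_U)\big)-\sigma(k-d).
\end{equation}
Put $\kappa_q=(1+3^q)\E|G|^q$. The first result shows that the rate in Corollary \ref{cor:mom} cannot be improved, even on clean data.

\begin{theorem}\label{th:rate}
Let $q>2$, $\kappa\ge\kappa_q$, $d<k\le2d$ and $d\le\vartheta^aN$. For every estimator, there is $P\in\mathcal P_{q,\kappa}$ with $R_d^\ast>0$ such that, with no outliers and with probability at least $1/2$,
\[R(\hat V)\ge\Big(1+\frac{c\,d}{\vartheta^{a-1}N}\Big)R_d^\ast .\]
Here $c>0$ is an absolute constant. For $q\ge4$, the law $P$ is Gaussian.
\end{theorem}
\begin{proof}
Under $P_U$, let $X=G$ with probability $1-\alpha$, and $X=\sqrt s\,(I+r\Pi_U)^{1/2}G$ with probability $\alpha$. Take
\[(\alpha,s,r)=(1,1,8\vartheta)\quad\text{if }q\ge4,\qquad(\alpha,s,r)=(\vartheta^a,\vartheta^{1-a},8)\quad\text{if }q<4 .\]
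In both cases $\Sigma=\sigma I_p+8\vartheta\Pi_U$ with $\sigma\in[1,2]$. Since $\alpha s^{q/2}=1$ and $r\le8$, we have $P_U\in\mathcal P_{q,\kappa}$. Let $P_0$ be the same law with $r=0$. By convexity, $\mathrm{KL}(P_U\|P_0)\le\alpha dr^2/4=16\vartheta^ad$.

Let $p=\lceil C_1\vartheta^aN\rceil$ with $C_1\ge16$, so that $p\ge8k$. Write $U=OU'$, with $U'$ fixed and $O$ uniform on $SO(p)$. For fixed $V$, the function $O\mapsto\tr(\Pi_V\Pi_U)^{1/2}$ is $1$-Lipschitz in Frobenius norm and has mean at most $\sqrt{kd/p}\le\sqrt{d/8}$. Concentration on $SO(p)$ \cite[Chapter 5]{meckes} gives
\[\sP\big(\tr(\Pi_V\Pi_U)>d/2\big)\le e^{-c_1pd}\]
for an absolute $c_1>0$. The same bound holds for $\hat V$ if the data are drawn from $P_0$, independently of $U$. By the data processing inequality, when they are drawn from $P_U$,
\[\sP\big(\tr(\Pi_{\hat V}\Pi_U)>d/2\big)\le\frac{16\vartheta^adN+\log2}{c_1pd}\le\frac12\]
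for a large absolute $C_1$. Fix a $U$ for which this probability is at most $1/2$. On the complementary event, \eqref{spike} gives an excess of at least $2\vartheta d$, while $R_d^\ast\le2p$.
\end{proof}

The second result shows that the spare components are necessary. Let $\rho_0(\epsilon)=O(\epsilon\log(1/\epsilon))$ be the part of $\E G^2=1$ carried by the upper $\epsilon$-tail of $G^2$.

\begin{theorem}\label{th:thr}
Each of the following holds for every $N$ and every estimator.
\begin{itemize}
\item[(a)] Let $d\le k<\frac{1-\rho_0(\epsilon)}{1-\rho}\,d$. Some $P$ satisfying A\ref{a2} gives, with no outliers, $R(\hat V)\ge(1+c)R_d^\ast>0$ with probability at least $1/4$. Here $c>0$ depends only on $d,k,\epsilon,\rho$. The same is true of the risk averaged over the estimator's own randomness.
\item[(b)] Let $\kappa\ge\kappa_q$ and $d<k\le2d$. Some $P\in\mathcal P_{q,\kappa}$, and some adversary with $|\cO|\le2\vartheta^{q/(q-2)}N$, give $R(\hat V)\ge(1+3\vartheta/7)R_d^\ast>0$ with probability at least $1/4$.
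\item[(c)] In the model of Theorem \ref{th:maj}, let $k\le\lfloor N/n\rfloor d/4$. Some Gaussian $P$ with $R_d^\ast=0$, and some outliers, give $R(\hat V)\ge\frac12\tr\Sigma>0$ with probability at least $1/2$.
\end{itemize}
\end{theorem}
\begin{proof}
For (a) and (b), let $X=G$ with probability $1-\alpha$. Otherwise let $X=(I+(t/\alpha)\Pi_U)^{1/2}G$, and call the draw \emph{rare}. Then $\Sigma=I_p+t\Pi_U$. With probability at least $1/2$, there are at most $2\alpha N$ rare draws. In that case the adversary replaces each of them by its $G$. Conditionally on this event, the data are independent of $U$. By Markov's inequality, with overall probability at least $1/4$, we have $\tr(\Pi_{\hat V}\Pi_U)\le2kd/p$, and then
\begin{equation}\label{lb}
R(\hat V)-R_d^\ast\ge(1+t)d-k-2tkd/p .
\end{equation}
So the same holds for some fixed $U$. The argument is unchanged if $\Pi_{\hat V}$ is replaced by its mean given the data.

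For (a), choose $t$ with $k/d<1+t<(1-\rho_0(\epsilon))/(1-\rho)$. Then choose $p$ so large that the right side of \eqref{lb} is positive. If $Pf\le\epsilon$ and $v\in\Real^p$ is a unit vector, then for small $\alpha$,
\[\E\big[(1-f(X))\langle X,v\rangle^2\big]\ge(1-\alpha)\Big(1-\rho_0\Big(\frac\epsilon{1-\alpha}\Big)\Big)\ge(1-\rho)(1+t),\]
which implies A\ref{a2}. If also $\alpha<1/(2N)$, the adversary replaces nothing.

For (b), take $\alpha=\vartheta^{q/(q-2)}$, $t=8\vartheta$ and $p=8d$. Then $\alpha(1+t/\alpha)^{q/2}\le3^q$, so $P\in\mathcal P_{q,\kappa}$. The right side of \eqref{lb} is at least $3\vartheta d$, and $R_d^\ast=7d$.

For (c), take $\lfloor N/n\rfloor$ mutually orthogonal $d$-dimensional subspaces $W_j$. Draw $n$ standard Gaussian points in each, and pad the sample with zeros. Any one of these groups may be the inliers. Since $\sum_j\tr(\Pi_{\hat V}\Pi_{W_j})\le k$, at least half of the terms are at most $d/2$. Averaging over $j$ gives the claim.
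\end{proof}

\textbf{Remark: Cost of Robustness.} Fix a small proportion $|\cO|/N$ of outliers and let $N\to\infty$. By Corollary \ref{cor:mom} and Theorem \ref{th:thr}(b), the problem over $\mathcal P_{q,\kappa}$, $\kappa\ge\kappa_q$, changes character at
\[k-d\asymp d\,(|\cO|/N)^{1-2/q}.\]
Below this level, the worst-case risk stays a fixed factor above $R_d^\ast$. Above it, the minimax rate is the one for uncontaminated data, and for $q\ge4$ it is the one for Gaussian data. Theorems \ref{th:main}(b) and \ref{th:thr}(a) locate the corresponding threshold under A\ref{a2} at $k-d\sim\rho d/(1-\rho)$, including the constant, whenever $\epsilon\log(1/\epsilon)=o(\rho)$.

\section{Conclusion}
\label{sec:conc}
For PCA, the cost of robustness can be moved entirely from the risk to the number of components. A small and optimal number of spare components absorbs both adversarial outliers and heavy tails. It leaves a relative error of order $d/N$, which is attained in polynomial time in any separable Hilbert space. With proportionally more components, the rate $1/N$ persists when most of the data are outliers.

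Three questions remain open. We attain the sharp ratio $1/(1-\rho)$ only on average over one random draw, and our deterministic algorithm needs its square. The error term $k_0/n_0$ in Theorem \ref{th:maj} exceeds the clean rate $d/n$ by a factor of order $N/n$, and we do not know whether this is necessary. Finally, our constants and running times are far from practical, and a nearly linear-time version would be valuable.

\begin{thebibliography}{99}
\small
\bibitem{pcd} D.~Paul, S.~Chakraborty, and S.~Das. Robust principal component analysis: A median of means approach. arXiv:2102.03403, 2021.
\bibitem{xcm} H.~Xu, C.~Caramanis, and S.~Mannor. Outlier-robust PCA: The high-dimensional case. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{kong} W.~Kong, R.~Somani, S.~Kakade, and S.~Oh. Robust meta-learning for mixed linear regression with small batches. \emph{NeurIPS}, 2020.
\bibitem{jlt} A.~Jambulapati, J.~Li, and K.~Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. \emph{NeurIPS}, 2020.
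\bibitem{dkpp} I.~Diakonikolas, D.~Kane, A.~Pensia, and T.~Pittas. Nearly-linear time and streaming algorithms for outlier-robust PCA. \emph{ICML}, 2023.
\bibitem{jklppt} A.~Jambulapati, S.~Kumar, J.~Li, S.~Pandey, A.~Pensia, and K.~Tian. Black-box $k$-to-$1$-PCA reductions: Theory and applications. \emph{COLT}, 2024.
\bibitem{az} P.~Abdalla and N.~Zhivotovskiy. Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494, 2022.
\bibitem{or} R.~I.~Oliveira and Z.~F.~Rico. Improved covariance estimation: Optimal robustness and sub-Gaussian guarantees under heavy tails. \emph{Ann. Statist.}, 52, 2024.
\bibitem{rw} M.~Rei{\ss} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.}, 48, 2020.
\bibitem{mw} C.~Milbradt and M.~Wahl. High-probability bounds for the reconstruction error of PCA. arXiv:1909.10787, 2019.
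\bibitem{scv} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem{bk} A.~Bhaskara and S.~Kumar. Low rank approximation in the presence of outliers. arXiv:1804.10696, 2018.
\bibitem{hm} M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. \emph{COLT}, 2013.
\bibitem{gssv} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.
\bibitem{bakshi} A.~Bakshi and P.~Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. \emph{SODA}, 2021.
\bibitem{ry} P.~Raghavendra and M.~Yau. List decodable subspace recovery. \emph{COLT}, 2020.
\bibitem{rvd} P.~Rousseeuw and K.~Van Driessen. A fast algorithm for the minimum covariance determinant estimator. \emph{Technometrics}, 41, 1999.
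\bibitem{dv} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.}, 68, 2004.
\bibitem{hlz} S.~Hopkins, J.~Li, and F.~Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. \emph{NeurIPS}, 2020.
\bibitem{tyler} D.~E.~Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.}, 15, 1987.
\bibitem{cmm} M.~B.~Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. \emph{SODA}, 2017.
\bibitem{catoni} O.~Catoni. PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229, 2016.
\bibitem{oliveira} R.~I.~Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem{dkp} I.~Diakonikolas, D.~Kane, and A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}, 2020.
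\bibitem{cmw} T.~T.~Cai, Z.~Ma, and Y.~Wu. Sparse PCA: Optimal rates and adaptive estimation. \emph{Ann. Statist.}, 41, 2013.
\bibitem{hmt} N.~Halko, P.-G.~Martinsson, and J.~A.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
\bibitem{lm} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem{meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\end{thebibliography}

\end{document}
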